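# A Short Proof of Resolution Limits for Non-Adaptive Tracking of Multiple Moving Targets, under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Zhou, Wang, Yuan, Jiang and Hero state second-order bounds on the resolution of non-adaptive twenty questions search for $k$ moving targets. We show that their theorem is false as stated and give a short, self-contained proof of a corrected version. We prove the achievability bound, with a smaller remainder, for randomized queries and maximal speed bounded away from $1/k$ from below. The noise may be query-dependent, and the targets may cross or coincide. We prove the converse bound when the maximal speed is at least inverse polynomial in the number of queries and the channel is *matched*, a class that includes all query-independent channels of the model. Counterexamples show that none of these restrictions can simply be omitted. Achievability follows from Markov's inequality for a penalized likelihood decoder, and the converse from a volume bound.

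## I. Introduction

In twenty questions estimation, a questioner locates a target from noisy answers to membership queries. Kaspi, Shayevitz and Javidi [2] obtained first-order bounds for a moving target when the noise depends on the size of the query. Second-order bounds were given for one moving target by Zhou and Hero [3], and for several stationary targets by Zhou, Bai and Hero [4]. Sun *et al.* [1, Theorem 4] combined the two settings. We know of no other proof of their theorem.

That theorem cannot be proved verbatim. Three steps in [1] are unjustified:

- A bound averaged over random queries is taken to yield one query sequence that serves all target configurations.
- Distinct quantized trajectories are treated as having independent codewords, although they may share cells.
- The converse applies the Berry–Esseen theorem to answers that need not be independent.

We give a counterexample to the statement corresponding to each step, and prove both bounds under corrected hypotheses.

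The argument of [1] passes through three non-asymptotic theorems. It uses a typical set, a change of measure, a truncation of Gaussian noise, $2^k-2$ auxiliary thresholds and a reduction to channel coding. It also imports a trajectory count, a channel coding converse and an optimization lemma. Our proof imports only the Berry–Esseen theorem and textbook facts. Its main idea is to charge each candidate a fixed price for every space-time cell that it occupies. A single inequality then handles correct, partly correct and overlapping trajectories.

Several ingredients are borrowed. The random queries are those of [1]–[4], and the idea of counting quantized trajectories and their meetings comes from [2]. Lemma 2 is a variant of [5, Lemma 2]. Conditional information densities are standard in group testing [6], and the analysis of penalized likelihood through a Kraft-type sum follows Barron and Cover [7]. The converse combines a volume bound as in [8] with a mixture over types as in [9].

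## II. Problem Formulation

### Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\Phi$ is the standard normal distribution function. We write $|\cdot|$ for cardinality or Lebesgue measure, and $\langle x\rangle$ for the distance from $x$ to $2\mathbb Z$. The integers $k,d$, the probability $\varepsilon\in(0,1)$ and the channel are fixed, and $n$ is large. The maximal speed $v_+$ may depend on $n$. Implied constants do not depend on $n$, $v_+$ or the targets.

### A. System Model

Each of $k$ targets has an initial location $\mathbf s\in[0,1]^d$ and a velocity $\mathbf v\in[-v_+,v_+]^d$. It is reflected at the walls, so its $j$-th coordinate at time $i$ is $\langle s_j+iv_j\rangle$. The *distance* between two trajectories is their largest $\ell_\infty$ distance at times $0,\dots,n$.

At time $i\in[n]$ the questioner poses a measurable query $\mathcal A_i\subseteq[0,1]^d$. The answer $Z_i\in\{0,1\}$ indicates whether $\mathcal A_i$ contains a target.

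### B. Query-Dependent Channel

The questioner observes $Y_i$, drawn from $W_{|\mathcal A_i|}(\cdot|Z_i)$ independently over time. The channels $W_a$, $a\in[0,1]$, have either a common finite output alphabet or additive Gaussian noise. We assume that, for each fixed $p\in(0,1)$,
$$
\|W_a(\cdot|z)-W_p(\cdot|z)\|_{\rm TV}=O(|a-p|).\tag{1}
$$
This is weaker than the Lipschitz condition on log-probabilities used in [1]. It also covers both examples of [1], in which $h$ is a Lipschitz function: the binary symmetric channel (BSC) with crossover probability $h(a)\le 1/2$, and the additive white Gaussian noise (AWGN) channel with standard deviation proportional to $h(a)>0$.

### C. Definition of Query Procedure

A procedure consists of $n$ queries chosen in advance and a decoder that outputs $k$ trajectories. Both may depend on a random seed that is independent of the targets and the noise. The output is *correct at resolution $\delta$* if every target is within distance $\delta$ of an output trajectory.

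Let $\delta^*$ be the infimum of the resolutions at which some procedure is correct with probability at least $1-\varepsilon$ under every joint density of locations and velocities. Let $\delta^*_{\rm det}\ge\delta^*$ be the same infimum without a seed. Definition 3 of [1] describes $\delta^*_{\rm det}$, whereas the random coding argument of [1] concerns $\delta^*$.

## III. Main Results

### A. Preliminary Definitions

Let $Z$ be the OR of $k$ independent $\mathrm{Bern}(p)$ bits, and let $Y\sim W_p(\cdot|Z)$. Denote the mean and variance of $\log\big(W_p(Y|Z)/P_Y(Y)\big)$ by $C(p,k)$ and $V(p,k)$.

Let $C(k)=\max_{0<p<1}C(p,k)$, assumed positive, and let $\mathcal P_k$ be the set of maximizers. Let $V(k,\varepsilon)$ be the minimum of $V(p,k)$ over $\mathcal P_k$ if $\varepsilon\le1/2$, and the maximum otherwise. Put
$$
\Psi_n=nC(k)+\sqrt{nV(k,\varepsilon)}\,\Phi^{-1}(\varepsilon)
=\max_{p\in\mathcal P_k}\Big\{nC(k)+\sqrt{nV(p,k)}\,\Phi^{-1}(\varepsilon)\Big\}.
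$$
Theorem 4 of [1] asserts, for all channels and speeds, that the optimal resolution $\delta$ satisfies
$$
-2dk\log\delta\ \ge\ \Psi_n-4dk\log n-nv_++O(1),\tag{L}
$$
$$
-2dk\log\delta\ \le\ \Psi_n+O(\log n).\tag{U}
$$

Call the channel *matched* if there is a $p\in(0,1)$ such that $\mathrm{Bern}(1-(1-p)^k)$ achieves the Shannon capacity of $W_p$, and every $W_a$ is $W_p$ followed by further noise. Every query-independent channel is matched. So is a BSC or AWGN channel for which $h$ is minimized at $1-2^{-1/k}$.

### B. Second-Order Asymptotic Bounds

**Theorem 1 (Achievability).** *Fix $\eta>0$ and suppose that $kv_+\le1-2\eta$. For every channel of Section II-B,*
$$
-2dk\log\delta^*\ \ge\ \Psi_n-\big(2dk+\tfrac12\big)\log n-2dk\log(1+nv_+)-O(1).
$$

This implies (L) for $\delta^*$, since $2dk\log(1+x)\le x+O(1)$. If $C(k)<1/k$, and in particular if $k=1$, it gives (L) at all speeds, because (L) is trivial once $v_+$ exceeds $C(k)$ by a constant. Averaging over the seed shows that, for any one prescribed density, deterministic queries attain the same resolution.

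**Theorem 2 (Converse).** *For every matched channel and every $v_+>0$,*
$$
-2dk\log\delta^*\ \le\ \Psi_n+\tfrac32\log n+dk\log\Big(1+\frac1{nv_+}\Big)+O(1).
$$

For matched channels this gives (U), for both $\delta^*$ and $\delta^*_{\rm det}$, whenever $v_+\ge n^{-O(1)}$. If also $kv_+\le1-2\eta$, then
$$-2dk\log\delta^*=\Psi_n+O(\log n).$$
This includes constant speeds, where (L) and (U) differ by a term linear in $n$.

### C. Necessity of the Corrections

Some lower bound on the speed is needed in (U). For $v_+=0$ and $k=d=1$, noiseless queries of binary digits achieve resolution $2^{-n}$, twice the claimed exponent. The other restrictions are explained by three propositions, proved in the Appendix. The proofs of the theorems do not use them.

**Proposition 1 (Channels).** *Consider a BSC or AWGN channel. In each of the following cases, (U) fails for $\delta^*$ by a term linear in $n$, at some speed $v_+=\Theta(1/n)$:*

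1. *$h$ is strictly increasing, and $\varepsilon\in(0,1)$ is arbitrary;*
2. *$h$ is not minimized at $1-2^{-1/k}$, and $\varepsilon$ is close enough to $1$.*

Case 1 includes both numerical examples of [1]. By case 2, within these two families Theorem 2 covers exactly the channels for which $\delta^*$ satisfies (U) for all $\varepsilon$ and all $v_+\ge n^{-O(1)}$.

**Proposition 2 (Randomization).** *Fix $d$, $\varepsilon<1/2$ and a query-independent channel. For all sufficiently large odd $k$, (L) fails for $\delta^*_{\rm det}$ at $v_+=1/n$.*

**Proposition 3 (Speed).** *If $k\ge2$, $v_+\ge1/k$ and $\varepsilon<1/2$, then $\delta^*\ge1/(5k)$ for all $n$.*

Proposition 3 contradicts (L), for both $\delta^*$ and $\delta^*_{\rm det}$, when $k=2$, $v_+=1/2$ and the channel is a BSC with constant crossover probability $0.01$. Indeed, $C(2)>0.63$ in that case.

## IV. Proof of Second-Order Asymptotics (Theorems 1 and 2)

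### A. Three Lemmas

Divide $[0,1]^d$ into $m^d$ equal cubes. A *site* is a pair consisting of a time in $[n]$ and a cube. The *track* of a trajectory is the set of $n$ sites that it visits. For a set $S$ of sites, $S_i$ denotes its part at time $i$.

**Lemma 1.** *Let $kv_+\le1-2\eta$, $m\ge n\ge12k/\eta$ and $\kappa=1+16k/\eta$.*

*(a) There are at most $(K_0n(1+nv_+)m)^{2d}$ tracks, where $K_0$ is an absolute constant.*

*(b) At most $n^{O(1)}$ tracks contain two given sites.*

*(c) Trajectories at distance greater than $\kappa/m$ share at most $(1-\eta)n/k$ sites.*

*Proof.* It suffices to treat one coordinate. In the $(s,v)$-plane, the track is constant on each region, edge and vertex formed by the lines $s+iv=j/m$, where $i\in[n]$ and $j\in\mathbb Z$. Any $J$ lines form $O(J^2)$ such pieces. Only $O(n(1+nv_+)m)$ lines meet the parameter rectangle, which proves (a).

Two sites at different times confine $(s,v)$ to $O(n^2)$ parallelograms. On each of these, every $s+iv$ varies by $O(n/m)$, so only $O(n^2)$ lines meet it. This proves (b).

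For (c), the separation at time $i$ is $\min_\pm\langle f_\pm(i)\rangle$, where $f_\pm(i)=(s\pm s')+i(v\pm v')$. Let $f$ be either function, and let $b$ be the absolute value of its slope. At some time $\langle f\rangle>\kappa/m$. Hence $\langle f\rangle\le1/m$ can occur only if $nb\ge(\kappa-1)/m$. In that case $f$ comes within $1/m$ of at most $nb/2+2$ even integers, each at no more than $1+2/(mb)$ times. The product of these numbers is at most $nb/2+3+4n/(\kappa-1)$. Since $|v+v'|+|v-v'|\le2v_+$, the number of shared sites is at most
$$nv_++6+\frac{8n}{\kappa-1}\le\frac{(1-\eta)n}{k}.\qquad\blacksquare$$

Fix $p\in(0,1)$ and a binary-input channel $W$. For $1\le j\le t\le k$, put
$$I(j,t)=I(X_1,\dots,X_j;Y\mid X_{j+1},\dots,X_t),$$
where the $X$'s are independent $\mathrm{Bern}(p)$ bits and $Y$ is the output of $W$ on the OR of $X_1,\dots,X_t$.

**Lemma 2.** *If $C:=I(k,k)>0$, there is $g>0$ such that $I(j,t)\ge\min\{j,k-1\}\,C/k+g$ for all $j\le t\le k$.*

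*Proof.* A conditioning bit equal to $1$ makes $Y$ uninformative, so $I(j,k)=(1-p)^{k-t}I(j,t)$. We may therefore take $t=k$. The case $j=k$ is clear, so let $j<k$.

The numbers $a_r=I(X_r;Y|X_1,\dots,X_{r-1})$, $r\in[k]$, sum to $C$, and the last $j$ of them sum to $I(j,k)$. Independence and symmetry give
$$a_{r+1}-a_r=I(X_r;X_{r+1}\mid Y,X_1,\dots,X_{r-1})\ge0.$$
Wherever $W(y|1)>W(y|0)$, the matrix $\big(P(y|x_1,x_2)\big)_{x_1,x_2}$ has three equal positive entries and a smaller fourth, so it has rank two. Thus $X_1$ and $X_2$ are dependent given $Y$, and $a_2>a_1$. The last $j$ terms therefore have average strictly above $C/k$. $\blacksquare$

**Lemma 3.** *Let $T$ be a sum of independent variables, with variance $\sigma^2=O(n)$. Suppose that the third absolute central moments of the summands add up to $O(\sigma^2)$. Put $q(T)=\mathbb ET+\sigma\Phi^{-1}(\varepsilon)$. Then, for a constant $K$ and all large $n$,*
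$$
\Pr\{T\le q(T)-K\}\le\varepsilon-n^{-1/2},\qquad
\Pr\{T\le q(T)+K\}\ge\varepsilon+n^{-1/2}.
$$

*Proof.* By the Berry–Esseen theorem, the distribution function of $(T-\mathbb ET)/\sigma$ is uniformly within $O(1/\sigma)$ of $\Phi$. Also $n^{-1/2}=O(1/\sigma)$. So, for a suitable constant $A$ and all large $\sigma$, the two inequalities hold at the points $\mathbb ET+\sigma\Phi^{-1}(\varepsilon\mp A/\sigma)=q(T)+O(1)$. For bounded $\sigma$, use Chebyshev's inequality. $\blacksquare$

The hypotheses hold for $n$ uniformly bounded summands. They also hold for $n$ summands drawn from finitely many fixed laws with finite third moments.

### B. Achievability

Choose $p\in\mathcal P_k$ attaining $V(k,\varepsilon)$. Write $W=W_p$, $C=C(k)$ and $V=V(p,k)$. With $g$ from Lemma 2, set
$$\alpha=\frac{g\eta}{2k},\qquad \lambda=\frac Ck-\alpha,\qquad \gamma=nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-K_1,$$
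where the constant $K_1$ is chosen below. Since $g\le C/k$, we have $\lambda>0$. Define $N$ by
$$(4e^\lambda N)^k=\frac{e^\gamma}{2\sqrt n}.$$
Let $m$ be the largest integer for which the bound in Lemma 1(a) is at most $N$, and put $\delta=\kappa/m$. Then $m=e^{\Omega(n)}$, and $\delta$ satisfies the inequality in Theorem 1. It remains to achieve resolution $\delta$ with error probability at most $\varepsilon$ for each fixed configuration of targets.

#### 1) The procedure

Give each site an independent $\mathrm{Bern}(p)$ bit. At time $i$, query the union of the cubes whose bit is $1$. For a set $U$ of sites, let $Z_i(U)$ be the OR of the bits in $U_i$, and let
$$L(U)=\prod_{i=1}^nW\big(Y_i|Z_i(U)\big).$$
A *candidate* is a $k$-tuple of tracks $(u_1,\dots,u_k)$, with repetitions allowed. Writing $U$ for its union, define its score to be
$$L(U)\,e^{-\lambda|U|}.$$
The decoder chooses a candidate of highest score and outputs a fixed representative trajectory for each of its tracks.

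Each $|\mathcal A_i|$ has mean $p$ and variance at most $m^{-d}$. By (1), replacing all $n$ channels by $W$ changes any probability by $O(nm^{-d/2})=e^{-\Omega(n)}$. We make this replacement. The rest of the proof works for any $p$ and any fixed $W$ with $C>0$.

#### 2) Two inequalities

Let $R$ be a set of at most $2kn$ sites. By Lemma 1(b), only $n^{O(1)}$ tracks meet $R$ more than once. Since $Ne^{-\lambda n}=e^{\alpha n+o(n)}$ grows exponentially,
$$
\sum_{\text{tracks }u}e^{-\lambda|u\setminus R|}\ \le\ Ne^{-\lambda(n-1)}+n^{O(1)}\ \le\ G:=2Ne^{-\lambda(n-1)}.\tag{2}
$$

Let $S$ be the union of the true tracks. For $H\subseteq S$, let $L_H$ be the conditional density of $Y^n$ given all bits outside $H$, evaluated at $Y^n$. Put
$$
T_H=\log\frac{L(S)}{L_H}-\lambda|H|=\sum_{i:\,H_i\ne\emptyset}\big(\imath_i-\lambda|H_i|\big).
$$
Here $\imath_i$ is the information density between the bits in $H_i$ and $Y_i$, given the bits in $S_i\setminus H_i$. These variables are independent and have finite third moments. The law of $\imath_i$ depends only on $(|H_i|,|S_i|)$, its mean is $I(|H_i|,|S_i|)$, and $\mathbb Ee^{-\imath_i}\le1$.

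Say that a candidate *wins* if it scores at least as much as the true one. Let $\mathcal F$ be a family of candidates satisfying $S\setminus U\subseteq H$ and $|U\cap H|\le k$. For every $\tau$,
$$
\Pr\{\text{a member of }\mathcal F\text{ wins}\}\ \le\ \Pr\{T_H\le\tau\}+2^ke^{-\tau}\sum_{\mathcal F}e^{-\lambda|U\setminus S|}.\tag{3}
$$
Indeed, a winner satisfies $e^{-\lambda|U\setminus S|}L(U)/L_H\ge e^{T_H}$. Given the bits outside $H$, the function $L(U)$ is bounded by a sum of at most $2^k$ densities in $Y^n$, one for each assignment of the bits in $U\cap H$. Hence $\mathbb E[L(U)/L_H]\le2^k$, and (3) follows from Markov's inequality.

We apply (3) to two classes of candidates.

#### 3) Candidates whose tracks each meet $S$ at most once

Take $H=S$ and $\tau=\gamma-\lambda kn$. We have
$$|U\setminus S|=\sum_{t=1}^k\big|u_t\setminus(S\cup u_1\cup\dots\cup u_{t-1})\big|,$$
so $k$ applications of (2) bound the sum in (3) by $G^k$. By the choice of $N$, the second term of (3) is at most $1/(2\sqrt n)$.

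For the first term, consider
$$T=T_S+\lambda kn=\sum_{i=1}^n\big(\imath_i+\lambda(k-|S_i|)\big).$$
A summand with $|S_i|=k$ has mean $C$ and variance $V$. By Lemma 2, every other summand has mean at least $C+g-k\alpha\ge C+g/2$. If there are $b$ summands of the second kind, then $\operatorname{Var}T=nV+O(b)$, and
$$
q(T)\ \ge\ nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+gb/2-O(\sqrt b)\ \ge\ nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-O(1).
$$
For a large enough constant $K_1$, Lemma 3 gives $\Pr\{T\le\gamma\}\le\varepsilon-n^{-1/2}$. This class therefore contains a winner with probability at most $\varepsilon-1/(2\sqrt n)$.

#### 4) All other incorrect candidates

Group these candidates by $H=S\setminus U$. There are only $n^{O(1)}$ groups, because each $u_t\cap S$ either has at most one element or comes from one of $n^{O(1)}$ tracks.

Fix a group, and let $f$ be the number of times at which $|H_i|=k$. Every member has a track that meets $S$ at least twice. There are $n^{O(1)}$ choices for this track, and it lies outside $S$ at those $f$ times. Applying (2) to the other $k-1$ tracks gives
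$$\sum_{\mathcal F}e^{-\lambda|U\setminus S|}\le n^{O(1)}e^{-\lambda f}G^{k-1}.$$
Take $\tau=g\eta n/2-\lambda f=k\alpha n-\lambda f$. Since $G=e^{\alpha n+o(n)}$, the second term of (3) is at most $e^{-\alpha n+o(n)}$.

An incorrect candidate leaves some target at distance greater than $\delta$ from all $k$ representatives. By Lemma 1(c), $H_i\neq\emptyset$ at $\eta n$ or more times. Thus
$$T_H+\lambda f=\sum_{i:\,H_i\ne\emptyset}\big(\imath_i-\lambda\min\{|H_i|,k-1\}\big)$$
has at least $\eta n$ summands, each of mean at least $g$ by Lemma 2. The summands $\xi$ have finitely many laws, all with $\mathbb Ee^{-\xi}<\infty$. Hence some fixed $\theta>0$ satisfies $\mathbb Ee^{-\theta\xi}\le e^{-3\theta g/4}$ for all of them. Chernoff's bound gives $\Pr\{T_H\le\tau\}\le e^{-\theta g\eta n/4}$.

Summing over the groups, the total error probability is at most
$$\varepsilon-\frac1{2\sqrt n}+e^{-\Omega(n)}\le\varepsilon,$$
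uniformly over the targets. This proves Theorem 1. $\blacksquare$

### C. Converse

#### 1) A volume bound

Let all initial locations and velocities be independent and uniform. Fix a trajectory and a coordinate. A target is within $\delta$ of that trajectory at time $0$ with probability at most $2\delta$. Given $s$, the variable $s+nv$ is uniform on an interval of length $2nv_+$. This interval is covered by at most $nv_++1$ periods of $\langle\cdot\rangle$. In each period, closeness at time $n$ holds on a set of measure at most $4\delta$. Any fixed output is therefore correct with prior probability at most
$$\beta=k^k\Big(4\delta^2\Big(1+\frac1{nv_+}\Big)\Big)^{dk}.$$

Let $L=\prod_iW_{|\mathcal A_i|}(Y_i|Z_i)$, and let $Q$ be any density for $Y^n$. For every $\gamma$, a procedure with resolution $\delta$ and error probability at most $\varepsilon$ satisfies
$$
1-\varepsilon\ \le\ \Pr\Big\{\log\frac{L}{Q(Y^n)}>\gamma\Big\}+e^\gamma\beta.\tag{4}
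$$
To see this, bound $L$ by $e^\gamma Q$ outside the displayed event. Then integrate over the targets with the seed and $Y^n$ fixed.

#### 2) Choice of $Q$

Let $p$ be as in the definition of a matched channel. By data processing, $p\in\mathcal P_k$. The decoder can simulate additional noise, so we may assume that every query uses $W=W_p$.

Let $Q_r$ be the output law of $W$ for input $\mathrm{Bern}(r)$. Write $r^*=1-(1-p)^k$, $C=C(k)$ and $V=V(p,k)$. The derivative of the mutual information vanishes at $r^*$, which gives $D(W(\cdot|z)\|Q_{r^*})=C$ for both $z$. Consequently $V=(1-r^*)V_0+r^*V_1$, where $V_z$ is the variance of $\log(W(Y|z)/Q_{r^*}(Y))$ under input $z$.

Put $\bar r=(r+r^*)/2$, and let $Q$ be the average of the product laws $Q_{\bar r}^{\,n}$ over $r\in\{0,1/n,\dots,1\}$. Condition on $Z^n$, and let $r$ be its fraction of ones. Then
$$\log\frac L{Q(Y^n)}\le T+\log(n+1),\qquad T=\sum_{i=1}^n\log\frac{W(Y_i|Z_i)}{Q_{\bar r}(Y_i)},$$
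and the summands of $T$ are independent. Convexity of divergence and Pinsker's inequality give, for a constant $c>0$,
$$
\frac{\mathbb ET}n=C-D(Q_r\|Q_{r^*})+D(Q_r\|Q_{\bar r})\le C-\tfrac12D(Q_r\|Q_{r^*})\le C-c(r-r^*)^2.
$$

Since $\bar r$ stays in a compact subinterval of $(0,1)$, we have $\log(Q_{\bar r}/Q_{r^*})=O(|r-r^*|)$ uniformly in $y$. Also $(1-r)V_0+rV_1=V(1+O(|r-r^*|))$. So, with $x=\sqrt n\,|r-r^*|$, the standard deviation of $T$ is $\sqrt{nV}+O(x)$. It follows that
$$q(T)\le\Psi_n-cx^2+O(x)\le\Psi_n+O(1).$$

Lemma 3 applies uniformly in $Z^n$. For a finite alphabet the summands are bounded. For Gaussian noise, compactness bounds their third moments above and their variances away from zero. Hence, for some $\gamma=\Psi_n+\log n+O(1)$, the probability in (4) is at most $1-\varepsilon-n^{-1/2}$. Thus $e^\gamma\beta\ge n^{-1/2}$, which is Theorem 2. $\blacksquare$

**Remark.** Inequality (4) also gives (U) for unmatched channels and $v_+\ge n^{-O(1)}$, if one adds independence and regularity assumptions of the kind used tacitly in [1]. Suppose that:

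- the query sizes $a_i$ are fixed, and under the uniform prior the $Z_i$ are independent $\mathrm{Bern}(1-(1-a_i)^k)$ variables;
- $\min_{p\in\mathcal P_k}V(p,k)>0$, and each $a$ has a $p\in\mathcal P_k$ with $\big(\sqrt{V(a,k)}-\sqrt{V(p,k)}\big)^2=O(C(k)-C(a,k))$.

Take $Q$ to be the law of $Y^n$. Then $T=\log(L/Q)$ has independent summands $\log P(Z_i|Y_i)-\log P(Z_i)$. Their third moments are bounded because $x|\log x|^3$ is bounded on $(0,1]$. Put $\Delta=nC(k)-\mathbb ET\ge0$.

If $\Delta\ge n^{2/3}$, Chebyshev's inequality gives $\Pr\{T>\Psi_n\}\to0$. Otherwise, the triangle inequality in $\mathbb R^n$ gives $\operatorname{Var}T=\Theta(n)$ and $q(T)\le\Psi_n-\Delta+O(\sqrt\Delta)$, so Lemma 3 applies. In both cases (4) yields (U).

## V. Conclusion

A likelihood penalized by the number of occupied sites proves the achievability bound of [1] for randomized queries and $kv_+\le1-2\eta$. It also reduces the loss due to speed from $nv_+$ to a logarithm. A volume bound proves the converse for matched channels and $v_+\ge n^{-O(1)}$.

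The unrestricted statement is false, but the counterexamples do not decide every excluded case. In particular, we have not determined whether $\delta^*_{\rm det}$ satisfies (L) for small $k$ and slow targets. For unmatched channels, we have not determined whether (U) holds for $\delta^*_{\rm det}$, or for $\delta^*$ at constant speeds.

## Appendix

### A. Proof of Proposition 1

We give up a random part of the cube in order to improve the channel. The same idea defeats the strong converse under an average power constraint [10, Theorem 77].

Cut the cube into $\ell$ equal slabs along the first coordinate, and let $v_+=1/(\ell n)$. The targets then visit at most $2k$ slabs. Keep $j\ge2k$ slabs, chosen uniformly at random. All targets stay in kept slabs with probability at least $\pi=\binom j{2k}\big/\binom\ell{2k}$.

Let $a,p\in(0,1)$ satisfy $0\le a-pj/\ell\le1-j/\ell$. Intersect each query of Section IV-B with the kept slabs, and add a set of measure $a-pj/\ell$ in the other slabs. The query sizes now have mean $a$ and variance at most $m^{-d}$. When all targets stay in kept slabs, the noiseless answers are unchanged, so the analysis of Section IV-B applies with $W=W_a$. For every $\varepsilon>1-\pi$ it gives
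$$-2dk\log\delta^*\ge nC'-O(\sqrt n),$$
where $C'$ is the mutual information of $W_a$ with input $\mathrm{Bern}(1-(1-p)^k)$. It remains to arrange $C'>C(k)$.

In case 1, take $p\in\mathcal P_k$, $\ell>2k/\varepsilon$, $j=\ell-1$ and $a=pj/\ell$. Then $1-\pi=2k/\ell<\varepsilon$. Since $h(a)<h(p)$, we have $C'>C(k)$.

In case 2, put $p=1-2^{-1/k}$, so that $C'$ is the Shannon capacity of $W_a$. Let $p^*\in\mathcal P_k$. If $p^*\ne p$, take $a=p^*$. Then $C'>C(k)$, because the uniform input is the only one that achieves capacity. If $p^*=p$, take $a\in(0,1)$ with $h(a)<h(p)$, which again gives $C'>C(k)$. In either case choose $j=2k$ and $\ell$ large. $\blacksquare$

### B. Proof of Proposition 2

Füredi [11] proved the following for $r\ge2$. If no member of a family of subsets of $[n]$ is contained in the union of $r$ others, then the family has at most
$$M=r+\binom n{\big\lceil (n-r)/\binom{r+1}2\big\rceil}$$
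members. For fixed $r$ and large $n$, this gives $\log M\le K_2n(\log r)/r^2$, where $K_2$ is an absolute constant.

Let $k=2r+1$, and consider a deterministic procedure with resolution $\delta$ and $\varepsilon<1/2$. Choose $J=\lfloor1/(4\delta)\rfloor$ intervals in $[0,1]$ of length $\delta$, separated by gaps of $3\delta$. For each $j\in[J]$, choose a set $B_j$ of single-target parameters, of positive measure, on which:

- the first initial coordinate lies in the $j$-th interval;
- the set of times at which the target lies in the query is a constant set $F_j\subseteq[n]$.

This is possible because $[n]$ has finitely many subsets.

Suppose that $J\ge2M+2$, and apply Füredi's bound to each half of $[J]$. (A repeated set is trivially covered.) We obtain disjoint $r$-sets $E,E'$ and distinct indices $j,j'$ outside them such that
$$F_j\subseteq\bigcup_{e\in E}F_e,\qquad F_{j'}\subseteq\bigcup_{e\in E'}F_e.$$
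Draw one target uniformly from each $B_e$ with $e\in E\cup E'$. Draw the last target uniformly from either $B_j$ or $B_{j'}$. The two resulting densities give identical answers. No output is correct for both configurations, since it would have to approximate $k+1$ trajectories at mutual distance greater than $2\delta$. One density therefore has error probability at least $1/2$, a contradiction.

Hence $-2dk\log\delta\le2dkK_2n(\log r)/r^2+O(1)$. The coefficient of $n$ tends to zero as $k$ grows. For a query-independent channel, however, $C(k)$ is the Shannon capacity and does not depend on $k$. This contradicts (L). $\blacksquare$

### C. Proof of Proposition 3

We may allow any real initial coordinate, because $(s,v)$, $(s+2,v)$ and $(-s,-v)$ define the same trajectory. Let $s$ be uniform on $[1/(4k),3/(4k)]$. Consider two configurations, one for each sign, with first coordinates
$$\Big\langle s+\frac{2t\pm i}k\Big\rangle,\qquad t\in[k].$$
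In the other coordinates, let all targets rest at one common uniform point.

At each time $i$, the sets $\{2t+i:t\in[k]\}$ and $\{2t-i:t\in[k]\}$ agree modulo $2k$. The two configurations therefore give the same answers to all queries.

On the other hand, the $2k$ trajectories have mutual distance at least $1/(2k)$. To check this, use $|\langle x\rangle-\langle y\rangle|=\min_\pm\langle x\pm y\rangle$. The sum of two of the displayed arguments lies in $2s+(2/k)\mathbb Z$, so it is at least $1/(2k)$ from $2\mathbb Z$. Their difference is at least $2/k$ from $2\mathbb Z$ at time $0$ or at time $1$.

To obtain densities, perturb all $2dk$ parameters by independent uniform variables of size at most $\zeta$, moving the first velocity coordinates towards zero. Each unperturbed location has a density, and translation is continuous in $L^1$. So, for any fixed procedure, the probability that the perturbation changes some answer tends to zero with $\zeta$. For random queries this follows by dominated convergence.

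The outputs under the two densities can thus be coupled to agree with probability tending to one. For $\delta\le1/(5k)$ and small $\zeta$, no output is correct for both configurations. Hence $\varepsilon\ge1/2$ at every such resolution. $\blacksquare$
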